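# Validity of Heavy-Tailed Combination Tests under $k$-wise Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed combination tests, including the harmonic mean p-value and the Cauchy combination test, are asymptotically valid when the p-values are pairwise asymptotically independent. Their recent extension to tail-dependent p-values assumes that all $n$ p-values jointly have a multivariate regularly varying (MRV) copula. We ask how many of them must be jointly MRV at a time, and find a threshold of order $\sqrt n$. Suppose that every $k$ of the p-values have an MRV copula, where $2\le k<n$, and let $\kappa=k^2/n$. The tests that are always asymptotically valid are exactly those with tail index $\gamma\le\gamma^*$, where $\gamma^*/(1-\gamma^*)\asymp\kappa\log(2+\kappa)$. For a fixed $\gamma<1$, subsets of size of order $\sqrt n$ are therefore necessary and sufficient. For $\gamma=1$, the worst-case ratio of type-I error to nominal level exceeds one by an amount of exact order $\log(1+1/\kappa)$, and it is asymptotic to $\log(n/k^2)$ as $\kappa\to0$. The harmonic mean can fail even when every proper subvector of the test statistics is exactly multivariate $t$. We also give rank tests that improve on Bonferroni's test and need only pairwise MRV.

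## 1 Introduction

### 1.1 Background

The harmonic mean p-value (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020) test a global null hypothesis without a model for the dependence among the p-values. One attraction of their original theory is that it constrains only pairs. Asymptotic validity, as the level $\alpha$ tends to zero, holds for pairwise Gaussian statistics and more generally under pairwise asymptotic independence (Liu and Xie, 2020; Fang et al., 2023; Gui, Jiang and Wang, 2023; Yang and Xue, 2026). In the pairwise Gaussian case, however, Gui, Jiang and Wang (2023) showed that the tests are asymptotically equivalent to Bonferroni's test. Their simulations suggested that pairwise tail dependence, as for bivariate $t$ statistics, can give real power gains without loss of validity.

Gui, Mao, Wang and Wang (2025) explained these gains. If the p-values have an MRV copula, then every test with tail index $\gamma\le1$ is asymptotically valid, and the tests with $\gamma=1$ are asymptotically exact. Chakraborty et al. (2025) obtained related results independently, and the underlying tail formula goes back to Barbe, Fougères and Genest (2006). Later work treats second-order errors (Liu, 2026) and fixed levels (Ota, 2026). With no dependence assumption, the harmonic mean needs a correction factor asymptotic to $\log n$ (Vovk and Wang, 2020).

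The MRV theory allows much more dependence than its predecessors, but it replaces an assumption on pairs by an assumption on the whole vector. Gui, Mao, Wang and Wang (2025) remark that pairs still suffice at the two extremes of their class, asymptotic independence and asymptotic complete dependence. This suggests three questions about the cases in between. Is pairwise MRV enough for validity? If not, how many p-values must be jointly MRV? And which tail index should be used when only that much is assumed? To our knowledge, these questions have not been studied.

### 1.2 Our contributions

We assume that every $k$ of the $n$ p-values have an MRV copula. We determine the largest valid tail index $\gamma^*$ and the worst-case error at $\gamma=1$, up to absolute constants, for all $2\le k<n$. Both are governed by $\kappa=k^2/n$:

| | $\kappa\to0$ | $\kappa\to\infty$, $k<n$ |
|---|---|---|
| Largest valid tail index | $\Theta(\kappa)$ | $1-\Theta\big(1/(\kappa\log\kappa)\big)$ |
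| Worst-case type-I error$/\alpha$ at $\gamma=1$ | $(1+o(1))\log(1/\kappa)$ | $1+\Theta(1/\kappa)$ |

For each fixed $\gamma<1$, this strengthens the known validity theorem: MRV is needed only on subsets of size $O(\sqrt n)$, and no correction factor is required. For the recommended value $\gamma=1$, even $k=n-1$ is insufficient. Under pairwise MRV, the worst case of the harmonic mean is, to first order in $n$, as bad as under arbitrary dependence.

The proofs reduce the problem to bounding rejection regions by functions of low degree. The scale $\sqrt n$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990), and several of our tools adapt ideas from that area:

- Treating large and small coordinates separately follows the quantum summation algorithm of van Apeldoorn, Gribling and Nieuwboer (2023).
- Polynomials that identify a small set of coordinates exactly appear in de Wolf (2008) and Sherstov (2020).
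- One lower bound modifies the dual polynomial of Špalek (2008).

Here we need one-sided approximations, with errors integrated over all scales and vanishing on the coordinate axes, so we construct them directly. That oscillation across scales can destroy joint regular variation is known; see Hult and Lindskog (2006) and Wu and Samorodnitsky (2018, Example 2.3).

### 1.3 Notations

Let $[n]=\{1,\dots,n\}$, $\Xi=[0,\infty)^n\setminus\{0\}$ and $\|x\|_p=(\sum_i x_i^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All probabilities are under the global null, where each $P_i$ is standard uniform. We write $X=(1/P_1,\dots,1/P_n)$ and $\kappa=k^2/n$.

## 2 Heavy-tailed combination test

We use the tests of Gui, Mao, Wang and Wang (2025), with equal weights. Let $F$ be a continuous distribution function, strictly increasing on its support $[x_0,\infty)$, whose tail $\overline F$ is regularly varying with index $-\gamma<0$. Let $Q_F$ be its quantile function.

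**Definition 2.1** (Combination test). The combined p-value and its *upper scaled type-I error* are
$$
P^F_{\rm comb}=\min\Big\{1,\ n^{1-\gamma}\,\overline F\Big(\frac1n\sum_{i=1}^nQ_F(1-P_i)\Big)\Big\},\qquad
\bar q(\gamma)=\limsup_{\alpha\downarrow0}\frac{\mathbb P(P^F_{\rm comb}\le\alpha)}{\alpha}.
$$
The test is *asymptotically valid* if $\bar q(\gamma)\le1$.

The harmonic mean and the truncated Cauchy test have $\gamma=1$. For every copula,
$$
\bar q(\gamma)=\limsup_{r\to\infty}\frac rn\,\mathbb P\big(\|X\|_{1/\gamma}>r\big); \tag{1}
$$
see Section S5.1. Thus $\bar q$ depends on $F$ only through $\gamma$, and
$$
\bar q(\gamma)\le\bar q(\gamma')\le n^{\gamma'-\gamma}\,\bar q(\gamma)\qquad\text{for }\gamma<\gamma'. \tag{2}
$$

## 3 The $k$-wise multivariate regularly varying copula

### 3.1 Definition

**Definition 3.1** ($k$-wise MRV). A subvector $(P_i)_{i\in T}$ is *MRV* if
$$
\lim_{s\downarrow0}s^{-1}\,\mathbb P\big(P_i\le sv_i\text{ for some }i\in T\big)
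$$
exists for all $v\in[0,\infty)^T$. The p-values are *$k$-wise MRV* if this holds whenever $|T|\le k$.

The case $k=1$ allows arbitrary dependence, and $k=n$ says that $(1-P_1,\dots,1-P_n)$ has an MRV copula. We study
$$
M_{n,k}(\gamma)=\sup\{\bar q(\gamma):\ (P_1,\dots,P_n)\text{ is $k$-wise MRV}\},
$$
$$
\gamma^*_{n,k}=\sup\{\gamma>0:\ M_{n,k}(\gamma)\le1\}.
$$
By (2), a test is valid for all $k$-wise MRV p-values if and only if $\gamma\le\gamma^*_{n,k}$. Theorem 4.1 of Gui, Mao, Wang and Wang (2025) shows that, for $k=n$ and $\gamma=1$, the ratio in Definition 2.1 converges to one. It also gives $\gamma^*_{n,n}=1$ for $n\ge2$.

### 3.2 Examples

**Example 3.1** (Three p-values). Suppose that small p-values arise from four types of shock. Three types affect a single p-value, and the fourth affects all three. A shock sets the affected p-values equal to some $v$, and each type occurs at rate $dv/2$. This model is MRV.

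Now take a rapidly decreasing sequence $a_l$. For $v\in(a_l,2a_l)$, replace the four types by the three shocks that affect exactly two p-values, each again at rate $dv/2$. No bivariate margin changes. At level $\alpha=3a_l$, the harmonic mean rejects on a shock to $j$ p-values when $v\le ja_l$, to first order. Single, double and triple shocks contribute $3a_l/2$, $3a_l/2$ and $a_l$. Hence $M_{3,2}(1)\ge4/3$. Lemma S4.1 turns such descriptions into copulas.

A similar change can be hidden inside a standard parametric model.

**Proposition 3.1.** *Let $n\ge3$ and $\nu>0$, and let $\Sigma$ be a positive definite correlation matrix. There is a random vector whose proper subvectors all have the same laws as under the centered multivariate $t_{\nu,\Sigma}$ distribution, and whose one-sided p-values satisfy $\bar q(1)>1$.*

So for the harmonic mean, "pairwise Gaussian" cannot be replaced by "pairwise $t$", however many degrees of freedom are used.

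## 4 Combination test under $k$-wise MRV copula

### 4.1 Asymptotic validity

**Theorem 4.1.** *For all $2\le k<n$, we have $0<\gamma^*_{n,k}<1$ and*
$$
\frac{\gamma^*_{n,k}}{1-\gamma^*_{n,k}}\asymp\kappa\log(2+\kappa).
$$
*Moreover, $\gamma^*_{n,k}\le16\kappa$.*

**Corollary 4.2.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that every test with tail index $\gamma$ is asymptotically valid under $k$-wise MRV whenever $k\ge C_\gamma\sqrt n$. Validity can fail whenever $2\le k<\sqrt{\gamma n}/4$.*

In particular, pairwise MRV supports only tail indices of order $1/n$.

### 4.2 Worst-case type-I error

Theorem 4.1 excludes $\gamma=1$ for every $k<n$. The next result measures the failure.

**Theorem 4.3.** *For all $1\le k<n$,*
$$
M_{n,k}(1)-1\asymp\log(1+1/\kappa).
$$
*Moreover, $M_{n,k}(1)/\log(1/\kappa)\to1$ as $\kappa\to0$, uniformly in $n$ and $k$. Both statements also hold for the worst-case upper scaled type-I error of the standard Cauchy combination test.*

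The worst-case error therefore approaches the nominal level if and only if $k/\sqrt n\to\infty$. Below this threshold, the correction agrees to first order with the one Vovk and Wang (2020) require for $n/k^2$ arbitrarily dependent p-values. Splitting the p-values into MRV blocks would give only $n/k$ in place of $n/k^2$.

The copulas constructed for both theorems have exactly the same $k$-dimensional margins as some fully MRV copula. Complete knowledge of those margins would not reveal the problem.

### 4.3 Comparison with the Bonferroni test

Since $\|x\|_{1/\gamma}\le n^\gamma\|x\|_\infty$, a combination test can asymptotically reduce the Bonferroni p-value by at most the factor $n^\gamma$. This factor is attained when all p-values are equal. By Theorem 4.1, for $k\ge2$ and $n\to\infty$, the best valid factor tends to one if and only if $k=o(\sqrt{n/\log n})$. Other tests retain the full factor $n$ under pairwise MRV.

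**Proposition 4.4.** *Let $\pi_2,\dots,\pi_n\ge0$ sum to one, and put*
$$
b_j=\frac1n+\frac1{n^2}\sum_{l=2}^jl(l-1)\pi_l,\qquad j\in[n].
$$
*Let $P_{(1)}\le\dots\le P_{(n)}$ be the ordered p-values. The test that rejects when $P_{(j)}\le\alpha b_j$ for some $j$ is asymptotically valid under pairwise MRV. In particular, this holds for the combined p-value $\min\{nP_{(1)},P_{(n)}\}$.*

These tests reject whenever Bonferroni's test does. The proof uses the second-order union bound of Kwerel (1975). The mixture over ranks parallels the reshaping of Blanchard and Roquain (2008).

## 5 Discussion

Under full MRV, $\gamma=1$ is the most powerful valid tail index. Our results show that it also requires the strongest assumption. Any fixed smaller index needs regularity on only $O(\sqrt n)$ p-values at a time. When only pairs can be modeled, Proposition 4.4 is an alternative.

The results concern worst cases, and $\alpha$ tends to zero with $n$ fixed. Our counterexamples are built to fail along a sparse sequence of levels, and we do not claim that they are typical of applications. Apart from the leading term as $\kappa\to0$ in Theorem 4.3, the constants are not sharp, so the bounds are not intended as numerical corrections for small $n$. The exact behavior when $k/\sqrt n$ converges to a positive constant remains open.

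---

# Supplementary Information

## S1 More notations

For $T\subseteq[n]$, let $x_T$ be $x$ with the coordinates outside $T$ set to zero. A function $G$ on $[0,\infty)^n$ has *degree at most $k$* if it is a finite sum of Borel functions that each depend on at most $k$ coordinates. Degrees are subadditive under multiplication and do not increase under coordinatewise substitutions. By Möbius inversion, such a $G$ satisfies
$$
G(x)=\sum_{|S|\le k}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}G(x_T). \tag{S1}
$$

We call $G$ *regular* if it is bounded, is $O(\|x\|_\infty^2)$ at the origin, and its discontinuity set meets each ray from the origin in finitely many points. The constants in this definition may depend on $G$. Put
$$
\widehat G(x)=\int_0^\infty G(x/v)\,dv .
$$
Then $\widehat G$ is homogeneous of order one, and the indicator of $\{\|x\|_p>1\}$ has transform $\|x\|_p$.

For a signed measure $\mu$ and an interval $W\subseteq(0,\infty)$, let $[\mu]_W$ be the image of $\mu(dx)\,1_W(v)\,dv$ under $(x,v)\mapsto x/v$. Write $[\mu]=[\mu]_{(0,\infty)}$. For $\mu\ge0$ this measure is *homogeneous*, meaning $[\mu](rE)=r^{-1}[\mu](E)$, and $[\mu](x_1>1)=\int x_1\,d\mu$.

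A finite signed measure $D$ with compact support in $\Xi$ is *$k$-null* if $\int G\,dD=0$ for every bounded $G$ of degree at most $k$ with $G(0)=0$. In that case $[D]_W$ is also $k$-null whenever $W$ is bounded away from $0$ and $\infty$.

## S2 Additional background on polynomials

We use three classical facts.

1. *Markov's inequality.* A polynomial $q$ of degree at most $k$ satisfies $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$.
2. *The Fejér kernel.* The function $K_d(\phi)=\big(\sin d\phi/(d\sin\phi)\big)^2$ takes values in $[0,1]$ and is a polynomial of degree $d-1$ in $\sin^2\phi$.
3. *Vaaler's approximation* (Vaaler, 1985, Theorem 18). Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. There is an odd trigonometric polynomial $\psi_d$, of period one and degree less than $d$, with $|\psi(x)-\psi_d(x)|\le\frac12K_d(\pi x)$ for all noninteger $x$.

**Lemma S2.1.** *For $N,h>0$ and $d\ge1$, there is a polynomial $w$ of degree $d-1$ such that*
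$$
|(u+h)w(u)-1|\le(1+2d^2h/N)^{-1},\qquad u\in[0,N].
$$

*Proof.* Let $T_d$ be the Chebyshev polynomial, and define $w$ by
$$
(u+h)w(u)=1-\frac{T_d(1-2u/N)}{T_d(1+2h/N)}.
$$
Use $|T_d|\le1$ on $[-1,1]$ and $T_d(1+y)\ge1+d^2y$ for $y\ge0$. ∎

**Lemma S2.2.** *Let $N>1$, $t>0$ and $d\ge t\sqrt N$. There are polynomials $g_\tau$ of degree less than $d$, continuous in $\tau\in(0,1]$, such that*
$$
0\le g_\tau(u)-1\{u>\tau\}\le2\min\big\{1,\ t^{-2}(\sqrt u-\sqrt\tau)^{-2}\big\},\qquad u\in[0,N].
$$

*Proof.* Write $u=N\sin^2\phi$ and $\tau=N\sin^2a$ with $\phi,a\in[0,\pi/2]$. For $u\ne\tau$,
$$
1\{u>\tau\}=1-\frac{2a}\pi+\psi\Big(\frac{\phi+a}\pi\Big)-\psi\Big(\frac{\phi-a}\pi\Big).
$$
Replace $\psi$ by $\psi_d$ and add $\frac12\{K_d(\phi+a)+K_d(\phi-a)\}$. The result is an even trigonometric polynomial in $2\phi$ of degree less than $d$, hence a polynomial $g_\tau(u)$. It exceeds the indicator by an amount between $0$ and $K_d(\phi+a)+K_d(\phi-a)$. Finally,
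$$
\sin(\phi+a)\ge|\sin(\phi-a)|\ge|\sin\phi-\sin a|=|\sqrt u-\sqrt\tau|/\sqrt N.
$$
The case $u=\tau$ follows by continuity. ∎

## S3 Lemmas for the upper bounds

### S3.1 From majorants to validity

**Lemma S3.1.** *Let $G\ge0$ be regular and of degree at most $k$. Suppose that $G\ge1$ on $\{\|x\|_{1/\gamma}>1\}$ and $\widehat G(x)\le K\|x\|_1$ for all $x$. Then $M_{n,k}(\gamma)\le K$.*

*Proof.* Let the p-values be $k$-wise MRV. We first show that $r\,\mathbb EG(X/r)$ converges as $r\to\infty$.

For $1\le|T|\le k$, the measures $r\,\mathbb P(X_T/r\in\cdot)$ converge away from the origin to a homogeneous measure (Resnick, 2007, Theorem 6.1). By its polar decomposition, this measure gives no mass to the discontinuities of $G$. The neighborhood of the origin is negligible because $G$ vanishes quadratically and
$$
r\,\mathbb E\big[\|X_T/r\|_\infty^2;\ \|X_T/r\|_\infty\le\varepsilon\big]\le n\varepsilon .
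$$
Thus $r\,\mathbb EG(X_T/r)$ converges. By (S1), $r\,\mathbb EG(X/r)$ has a limit $\ell$.

We now bound $\ell$ by averaging over $r$. As $R\to\infty$,
$$
(\ell+o(1))\log R=\mathbb E\int_1^RG(X/r)\,dr\le\sum_{i=1}^n\mathbb E\min\{KX_i,\ R\sup G\}=nK\log R+O(1).
$$
Hence $\ell\le nK$, and (1) gives $\bar q(\gamma)\le K$. ∎

### S3.2 Majorants for large $\kappa$

In this subsection, $t$ is an integer with $4\le t\le n/4$. Put
$$
S(x)=\{i:x_i>1/t\},\qquad y(x)=x_{[n]\setminus S(x)},\qquad\eta=(t+1)2^{-t}\le\tfrac12 .
$$

**Lemma S3.2.** *For each $S\subseteq[n]$ with $|S|\le t$, let $G_S$ have degree at most $D$ and values in $[0,C_0]$. There is a function $G$ of degree at most $D+t+2\pi\sqrt{nt}$ such that*

- *$G(x)=G_{S(x)}(x)$ if $|S(x)|\le t$;*
- *$1\le G(x)\le1+(C_0+2)\eta$ otherwise.*

*Its discontinuities lie among those of the $G_S$ and the hyperplanes $\{x_i=1/t\}$.*

*Proof.* For $l\in[t]$, let $m_l=\lceil\pi\sqrt{n/l}\,\rceil$. Define a polynomial by $\Pi_l(u)=K_{m_l}(\phi)$, where $\sin^2\phi=(u/l)\sin^2(\pi/m_l)$. The last expression is at most one for $u\in[0,n]$. We have $\Pi_l(0)=1$ and $\Pi_l(l)=0$. Since $m_l\sin(\pi/m_l)\ge2$, we also have $0\le\Pi_l(u)\le l/(4u)$ on $(0,n]$. Therefore $\Pi=\prod_l\Pi_l$ has degree at most $2\pi\sqrt{nt}$, and
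$$
\Pi(0)=1,\qquad\Pi(1)=\dots=\Pi(t)=0,\qquad0\le\Pi(u)\le t!/(4u)^t .
$$

Let $E_S(x)=1\{S\subseteq S(x)\}\,\Pi(|S(x)\setminus S|)$ and $E=\sum_{|S|\le t}E_S$. Each $E_S$ has degree at most $t+2\pi\sqrt{nt}$. Write $J=|S(x)|$.

If $J\le t$, then $E_S(x)=1\{S=S(x)\}$. If $J>t$, then $E(x)=\sum_{s=0}^t\binom Js\Pi(J-s)$. Only terms with $u=J-s>t$ are nonzero, and for these $\binom Js\le\binom{u+t}t\le(2u)^t/t!$. So $0\le E(x)\le\eta$.

Take $G=(1+2\eta)(1-E)+\sum_{|S|\le t}E_SG_S$, and note that $(1+2\eta)(1-\eta)\ge1$. ∎

**Lemma S3.3.** *There is a regular function $A$ of degree at most $C\sqrt{nt}$ such that, with $s=\|x\|_1>0$,*
$$
0\le A(x)-1\{s>1\}\le\frac Ct\,1\{s>1\}+\frac C{(1+t|1-1/s|)^2}, \tag{S2}
$$
$$
A(x)\le Ct^{-2}\sum_{i\ne j}x_ix_j\qquad\text{if }S(x)=\emptyset\text{ and }s\le\tfrac12. \tag{S3}
$$
*It is continuous outside the hyperplanes $\{x_i=1/t\}$ and $\{\|x_S\|_1=1\}$.*

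*Proof.* Let $N=n/t$ and $d=\lceil\sqrt{nt}\,\rceil$. Write $y=y(x)$ and $u=\|y\|_1\in[0,N]$. Take $g_\tau$ from Lemma S2.2, and take $w$ from Lemma S2.1 with $h=1/t$, so that $|(u+1/t)w(u)-1|\le1/t$. Put
$$
V(x)=(1-1/t)^{-5}\,w(u)^2\sum_{i\ne j}y_iy_j .
$$
Then $0\le V\le1+C/t$ and $V\le Ct^2\sum_{i\ne j}y_iy_j$. If $u\ge1$, then $\sum_{i\ne j}y_iy_j\ge u^2(1-1/t)$ and $uw(u)\ge(1-1/t)^2$, so $V\ge1$.

Set $G_\emptyset=g_1(u)^2V$. For $S\ne\emptyset$, let $\tau=1-\|x_S\|_1$, and set $G_S=g_\tau(u)^2$ if $\tau>0$ and $G_S=1$ otherwise. These functions are bounded by $C$ and have degree at most $4d+t$. Let $A$ be given by Lemma S3.2.

If $|S(x)|>t$, then $s>1$, and (S2) holds because $\eta\le C/t$. Otherwise let $S=S(x)$, with $\tau=1$ if $S=\emptyset$. The case $\tau\le0$ is immediate. If $\tau>0$, then $s=u+1-\tau$, which gives $|\sqrt u-\sqrt\tau|\ge|\sqrt s-1|$. Hence
$$
0\le g_\tau(u)-1\{s>1\}\le2\min\{1,\ t^{-2}(\sqrt s-1)^{-2}\}.
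$$
For $s>1/2$, this gives (S2), because $|1-1/s|\le4|\sqrt s-1|$.

For $s\le1/2$, it gives $g_\tau(u)^2\le Ct^{-4}$. If $S=\emptyset$, then (S3) follows. If $S\ne\emptyset$, then $s>1/t$. In both cases $A(x)\le Cs^2/t^2$, which implies (S2). The remaining claims follow from the construction. ∎

The error in (S2) does not vanish on the axes, where $\|x\|_{1/\gamma}=\|x\|_1$ leaves no room for it. Applying the construction a second time removes this error.

**Lemma S3.4.** *If $1-\gamma\ge C/(t\log t)$, there is a regular $G\ge1\{\|x\|_{1/\gamma}>1\}$ of degree at most $C\sqrt{nt}$ with $\widehat G(x)\le\|x\|_1$.*

*Proof.* **Construction.** For $z\in[0,\infty)^n$ and $|S|\le t$, let $\tau=1-\|z_S\|_1$. Put $B_S(z)=A(y(z)/\tau)$ if $\tau>0$, and $B_S(z)=1$ otherwise. Each $B_S$ is bounded by $C$ and has degree at most $\deg A+t$. Let $B$ be given by Lemma S3.2, and put
$$
G(x)=B(x_1^{1/\gamma},\dots,x_n^{1/\gamma}).
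$$
The function $B$ is continuous outside finitely many hyperplanes that miss the origin, and $B=A$ near the origin. The power map sends rays to rays, so $G$ is regular.

Write $\rho=\|z\|_1$, $Y=\|y(z)\|_1$ and $e(z)=B(z)-1\{\rho>1\}\ge0$. Suppose that $|S(z)|\le t$ and $\rho\ne1$, and take $S=S(z)$. If $Y=0$ or $\tau\le0$, then $e(z)=0$. Otherwise, (S2) with $s=Y/\tau$ gives
$$
e(z)\le\frac Ct\,1\{0<\rho-1<Y\}+\frac C{(1+t|\rho-1|/Y)^2}. \tag{S4}
$$

**The gap between the norms.** Fix $x$ with $\|x\|_{1/\gamma}=1$. Let $\theta_i=x_i^{1/\gamma}$, labeled so that $\theta_1\ge\theta_2\ge\cdots$. Define
$$
\delta=\frac{\|x\|_1-1}{1-\gamma}=\frac{\sum_i(\theta_i^\gamma-\theta_i)}{1-\gamma},\qquad\lambda=\sum_i\theta_i\,1\{\theta_i\le2/t\}.
$$
We have $\delta\ge\sum_i\theta_i\log(1/\theta_i)$. Also $\theta_2\le\frac12$ and $1-2^{-(1-\gamma)}\ge(1-\gamma)/2$. Therefore
$$
\delta\ge\lambda\log(t/2),\qquad\delta\ge1-\theta_1,\qquad\delta\ge\theta_2^\gamma/2. \tag{S5}
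$$

**The integrated error.** By a change of variables,
$$
\widehat G(x)=1+\int_0^\infty e(\theta/v)\,d(v^\gamma).
$$
Let $z=\theta/v$, so that $\rho=1/v$. We split the integral into three parts.

(a) If $|S(z)|>t$, then $v<t\theta_2$ and $e(z)\le C\eta$. This part is at most $C\eta t\theta_2^\gamma$.

(b) If $|S(z)|\le t$ and $v\le2$, then $Y\le\lambda/v$. This part vanishes if $\lambda=0$. Otherwise, (S4) gives
$$
e(z)\le\frac Ct\,1\{0<1-v<\lambda\}+\frac C{(1+t|1-v|/\lambda)^2}.
$$
On $[\frac12,2]$ we have $d(v^\gamma)\le2\,dv$. On $(0,\frac12)$ the right side is at most $C\lambda/t$. So this part is at most $C\lambda/t$.

(c) If $v>2$, then $e(z)\le C(1-\theta_1)/(tv)^2$. When $S(z)=\emptyset$, this follows from (S3) and $\sum_{i\ne j}\theta_i\theta_j\le2(1-\theta_1)$. Otherwise it follows from (S4) and $Y\le(1-\theta_1)/v$. This part is at most $C(1-\theta_1)/t^2$.

By (S5), the three parts sum to at most $C\delta/(t\log t)$. Under the hypothesis, this is at most $(1-\gamma)\delta=\|x\|_1-1$. ∎

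Now take $t=\lfloor c\kappa\rfloor$, with $c\le1/4$ small enough that the degrees in Lemmas S3.3 and S3.4 are at most $k$. Integrating (S2) gives $\widehat A(x)\le(1+C/t)\|x\|_1$. By Lemma S3.1, there is an absolute constant $\kappa_0\ge2$ such that
$$
M_{n,k}(1)\le1+\frac C\kappa\quad\text{and}\quad1-\gamma^*_{n,k}\le\frac C{\kappa\log\kappa}\qquad\text{if }\kappa\ge\kappa_0. \tag{S6}
$$

### S3.3 A majorant for small $\gamma$

**Lemma S3.5.** *For $2\le k<n$, we have $\gamma^*_{n,k}\ge c\min(1,\kappa)$.*

*Proof.* Let $\gamma\le1/8$, $d=\lfloor k/2\rfloor$ and $N=\max(1,n/d^2)\le\max(1,9/\kappa)$. Apply Lemma S2.1 on $[0,n]$ with $h=N$, and multiply by $3/4$. This gives a polynomial $w$ of degree $d-1$ with
$$
\frac1{2(N+u)}\le w(u)\le\frac1{N+u},\qquad u\in[0,n].
$$
Put $J=\#\{i:x_i\ge1\}$, $z_i=\min(1,x_i^{1/\gamma})$ and $Z=\sum_iz_i$. Let $f_{ij}=z_i\min\{1,z_j/(1-z_i)\}$ if $x_i,x_j<1$, and $f_{ij}=0$ otherwise. Define
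$$
G=J-G_1+32G_2,\qquad G_1=J(J-1)w(J),\qquad G_2=N^2w(Z)^2\sum_{i\ne j}f_{ij}.
$$
This function is regular and nonnegative, and it has degree at most $2d\le k$.

**Majorization.** If $J\ge1$, then $G\ge J-G_1\ge1$. If $J=0$ and $\|x\|_{1/\gamma}>1$, then $Z>1$. In that case $\sum_{j\ne i}f_{ij}\ge z_i$ and $f_{ij}\ge z_iz_j$, so
$$
\sum_{i\ne j}f_{ij}\ge\max\{Z,Z(Z-1)\}\ge Z^2/2.
$$
Since $Nw(Z)\ge1/(4Z)$, we again have $G\ge1$.

**The subtracted term.** Label the coordinates so that $x_1\ge x_2\ge\cdots$, and put $H=\sum_j\min(j-1,N)\,x_j$. We have
$$
\sum_{j=1}^J\min(j-1,N)\le(J-1)\min(J,N)\le\frac{2NJ(J-1)}{N+J}\le4NG_1 .
$$
The transform of $1\{J\ge j\}$ is $x_j$. Hence $\widehat J=\|x\|_1$ and $\widehat G_1\ge H/(4N)$.

**The added term.** For $i<j$, we have $f_{ji}\le f_{ij}$ and $Z\ge iz_i$. Since $Nw(Z)\le1$,
$$
N^2w(Z)^2\le z_i^{-3/2}\Big(\frac N{N+i}\Big)^{3/2},\qquad f_{ij}\le z_i\Big(\frac{z_j}{1-z_i}\Big)^{3/4}.
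$$
Pairs with $x_j=0$ contribute nothing. For the others, substitute $a=(x_i/v)^{1/\gamma}$ along the ray $x/v$. The contribution of the pair $\{i,j\}$ to $\widehat G_2$ is at most
$$
2\Big(\frac N{N+i}\Big)^{3/2}\gamma x_i\Big(\frac{x_j}{x_i}\Big)^{3/(4\gamma)}\int_0^1a^{-3/4-\gamma}(1-a)^{-3/4}\,da\ \le\ C\gamma\Big(\frac N{N+i}\Big)^{3/2}x_j .
$$
Since $\sum_{i<j}(N/(N+i))^{3/2}\le\min(j-1,2N)$, we obtain $\widehat G_2\le C\gamma H$.

Thus $\widehat G\le\|x\|_1$ when $\gamma\le c/N$, and Lemma S3.1 applies. ∎

## S4 Lemmas for the lower bounds

Throughout this section, $0<\gamma\le1$ and $1\le k<n$.

### S4.1 From perturbations to copulas

**Lemma S4.1.** *Let $\Lambda_0$ be an exchangeable homogeneous measure on $\Xi$ with $a=\Lambda_0(x_1>1)\in(0,\infty)$. Let $\Delta$ be $k$-null, with $\Lambda_0+\Delta\ge0$. There are uniform p-values, with the same $k$-dimensional margins as an MRV vector, for which*
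$$
\bar q(\gamma)\ge\frac{(\Lambda_0+\Delta)(\|x\|_{1/\gamma}>1)}{na}.
$$
*For $\gamma=1$, the same bound holds for the standard Cauchy combination test.*

*Proof.* Normalize so that $a=1$. Choose $r_l\to\infty$ with $r_{l+1}/r_l\to\infty$, such that the sets $r_l\operatorname{supp}\Delta$ are disjoint. Define
$$
\Lambda(E)=\Lambda_0(E)+\sum_lr_l^{-1}\Delta(E/r_l).
$$
By homogeneity, $\Lambda\ge0$. It has the same $k$-dimensional margins as $\Lambda_0$ away from the origin. In particular, $\Lambda(x_i>r)=1/r$ and $\Lambda(\|x\|_\infty>n)\le1$.

Let $Y$ have law $\Lambda$ on $\{\|x\|_\infty>n\}$, with the remaining probability at the origin. Let $U_1,\dots,U_n$ be uniform on $[1/n,1]$, independent of each other and of $Y$. Set $P_i=1/Y_i$ if $Y_i>n$, and $P_i=U_i$ otherwise. Each $P_i$ is standard uniform.

Using $\Lambda_0$ in place of $\Lambda$ gives p-values with the same $k$-dimensional margins. Those p-values are MRV, because the ratio in Definition 3.1 is constant for small $s$.

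As $l\to\infty$,
$$
r_l\,\mathbb P(\|Y\|_{1/\gamma}>r_l)\to(\Lambda_0+\Delta)(\|x\|_{1/\gamma}>1).
$$
Indeed, the earlier copies of $\Delta$ eventually miss this event, and the later ones have total variation $o(1/r_l)$. Since $|X_i-Y_i|\le n$, the first claim follows from (1).

The Cauchy test rejects when $\sum_i\cot(\pi P_i)\ge n\cot(\pi\alpha)$. On the event $\{\max_iU_i\le1-\varepsilon\}$, which is independent of $Y$, the difference $\pi\sum_i\cot(\pi P_i)-\|Y\|_1$ is bounded. Letting $\varepsilon\downarrow0$ proves the second claim. ∎

### S4.2 Hiding small clusters

**Lemma S4.2.** *Let $\mu$ be a probability measure with compact support in $(0,\infty)$ and mean $\bar\mu$. Let $W\subset(0,\infty)$ be a compact interval, and let $b>0$ satisfy $b[\mu]_W(du)\le u^{-2}1\{u\le1\}\,du$. For $0<m\le n$, let $\zeta$ have independent coordinates with law $(1-m/n)\delta_0+(m/n)\mu$. Then*
$$
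M_{n,k}(\gamma)\ge\frac{1+(b/m)\int_W\mathbb P(\|\zeta\|_{1/\gamma}>v)\,dv}{1+2\kappa mb\bar\mu}.
$$

*Proof.* For $s\in(0,1]$, let $\nu_s$ be the restriction to $\Xi$ of $s^{-1}((1-s)\delta_0+s\mu)^{\otimes n}$. Its limit $\nu_0$ as $s\downarrow0$ places a copy of $\mu$ on each axis. For all $s\in[0,1]$, we have $\int x_1\,d\nu_s=\bar\mu$. If $G$ is bounded, has degree at most $k$ and satisfies $G(0)=0$, then $\int G\,d\nu_s$ is a polynomial in $s$ of degree less than $k$, by (S1).

On such polynomials, with the supremum norm on $[0,1]$, the functional $q\mapsto q(m/n)-q(0)$ has norm at most $2\kappa m$, by Markov's inequality. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\beta$ on $[0,1]$ of total variation at most $2\kappa m$. Hence
$$
D=\nu_{m/n}-\nu_0-\int\nu_s\,\beta(ds)
$$
is $k$-null.

Let $\Lambda_{\rm ind}$ have density $u^{-2}$ on each axis, and put
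$$
\Lambda_0=\Lambda_{\rm ind}+b\Big[\int\nu_s\,|\beta|(ds)\Big],\qquad\Delta=b[D]_W .
$$
Then $\Lambda_0(x_1>1)\le1+2\kappa mb\bar\mu$, and
$$
\Lambda_0+\Delta\ge\big(\Lambda_{\rm ind}-b[\nu_0]_W\big)+b[\nu_{m/n}]_W .
$$
The first term is nonnegative and gives mass $n$ to $\{\|x\|_{1/\gamma}>1\}$. The second gives it mass $(bn/m)\int_W\mathbb P(\|\zeta\|_{1/\gamma}>v)\,dv$. Apply Lemma S4.1. ∎

### S4.3 Changing the size of a cluster

**Lemma S4.3.** *There are real numbers $\sigma_0,\dots,\sigma_n$ with $\sum_j|\sigma_j|=1$ such that $\sum_j\sigma_jq(j)=0$ for every polynomial $q$ of degree at most $k$, and*
$$
\sum_j(j+1)^2|\sigma_j|\le C(1+\kappa)^2.
$$

*Proof.* If $k\ge n/8$, then $n\le64\kappa$, and we take $\sigma_j=(-1)^j2^{-n}\binom nj$.

Otherwise, let $a=\min\{k,\lfloor n/(8k)\rfloor\}\ge1$. On the nodes $\{0,1,2\}\cup\{3+l^2:0\le l\le a\}$, take the divided-difference weights $\omega_j=\prod_{j'\ne j}(j'-j)^{-1}$. They annihilate polynomials of degree at most $a+2$. Consecutive nodes have opposite parity, so $\omega_j$ has sign $(-1)^j$. For $l\ge1$,
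$$
\frac{|\omega_{3+l^2}|}{|\omega_3|}=\frac{12}{(l^2+1)(l^2+2)(l^2+3)}\cdot\frac{(a!)^2}{(a-l)!\,(a+l)!}\le\frac{12}{l^6}.
$$
After normalizing so that $\sum_j|\omega_j|=1$, we therefore have $\sum_jj^2|\omega_j|\le C$.

Let $\sigma$ be the $m$-fold convolution of $\omega$, where $m=\lceil k/a\rceil\le\max(1,32\kappa)$. Its support lies in $[0,n]$, because $m(a^2+3)\le8ka\le n$. Its generating polynomial has a zero of order at least $m(a+3)>k$ at one, so $\sigma$ annihilates polynomials of degree at most $k$. The sign pattern prevents cancellation, so $|\sigma|$ is the $m$-fold convolution of $|\omega|$. It thus has total mass one and second moment at most $Cm^2$. ∎

**Lemma S4.4.** *We have*
$$
M_{n,k}(1)\ge1+\frac c{1+\kappa},\qquad\text{and}\qquad M_{n,k}(\gamma)>1\quad\text{if }\ 1-\gamma\le\frac c{(1+\kappa)\log(2+\kappa)}.
$$

*Proof.* Take $\sigma$ from Lemma S4.3, and let $J$ have law $|\sigma|$. Let $u_j$ be the uniform law on the vectors in $\{0,1\}^n$ with $j$ ones. If $G$ has degree at most $k$, then $\int G\,du_j$ is a polynomial in $j$ of degree at most $k$. So $D=\sum_{j\ge1}\sigma_ju_j$ is $k$-null.

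Put $R_l=\sum_{j\ge l}\sigma_j$ and $d_l=l^\gamma-(l-1)^\gamma$. Let $W_1=(\varepsilon,1)$, and let $W_l=((l-1)^\gamma,l^\gamma)$ for $l\ge2$. Define
$$
\Lambda_0=\Big[\sum_{j\ge1}|\sigma_j|u_j\Big],\qquad\Delta=\sum_{l=1}^n\operatorname{sign}(R_l)\,[D]_{W_l}.
$$
The intervals are disjoint, so $\Lambda_0+\Delta\ge0$. Also $n\Lambda_0(x_1>1)=\mathbb EJ$ and $\Lambda_0(\|x\|_{1/\gamma}>1)=\mathbb EJ^\gamma$. For $v\in W_l$ we have $D(\|x\|_{1/\gamma}>v)=R_l$. Hence $\Delta(\|x\|_{1/\gamma}>1)\to\sum_l|R_l|d_l$ as $\varepsilon\downarrow0$.

Since $R_0=R_{n+1}=0$, $|\sigma_j|\le|R_j|+|R_{j+1}|$, and $d_l$ is nonincreasing, we have $\sum_l|R_l|d_l\ge\frac12\mathbb E\,d_{J+1}$. Lemma S4.1 now gives
$$
M_{n,k}(\gamma)\ge\frac{\mathbb E\{J^\gamma+(J+1)^\gamma\}}{2\,\mathbb EJ}\ge1+\frac{\frac12-(1-\gamma)\,\mathbb E\{(J+1)\log(J+1)\}}{\mathbb EJ},
$$
where we used $u^\gamma\ge u-(1-\gamma)u\log u$.

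By Lemma S4.3, $\mathbb E(J+1)^2\le L^2$ with $L=C(1+\kappa)$. Thus $\mathbb EJ\le L$. Since $\log u\le\log L+u/L$, also $\mathbb E\{(J+1)\log(J+1)\}\le L(1+\log L)$. Both claims follow. ∎

## S5 Proofs of theoretical results

### S5.1 Proof of Equation (1)

The function $U(x)=Q_F(1-1/x)$ is nondecreasing, bounded below and regularly varying with index $1/\gamma$. Let $m=\|X\|_\infty$. As $m\to\infty$, the differences $U(X_i)/U(m)-(X_i/m)^{1/\gamma}$ tend to zero uniformly. Thus
$$
\frac1n\sum_iU(X_i)\sim\frac{U(m)}n\Big(\frac{\|X\|_{1/\gamma}}m\Big)^{1/\gamma}.
$$
Since $\overline F(U(m))=1/m$, regular variation gives $P^F_{\rm comb}\sim n/\|X\|_{1/\gamma}$, again uniformly. Both sides are bounded away from zero when $m$ is bounded. This proves (1). ∎

### S5.2 Proof of Proposition 3.1

Here the constants may depend on $n$, $\nu$ and $\Sigma$. Let $f$ be the density of $X$ under the multivariate $t$ law. For $x\ge4$, the upper $1/x$ quantile of $t_\nu$ is of order $x^{1/\nu}$, and its derivative is of order $x^{1/\nu-1}$. So on $[r,3r]^n$ with $r\ge4$,
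$$
f\ge c_0\,r^{-(\nu+n)/\nu}\,r^{n(1/\nu-1)}=c_0\,r^{-n-1}
$$
for some $c_0>0$. Put $r_l=4^l$ and
$$
h(x)=\prod_{i=1}^n\big(1_{[2,2+1/n]}(x_i)-1_{[1,1+1/n]}(x_i)\big),\qquad
\tilde f(x)=f(x)+c_0\sum_{l\ge1}r_l^{-n-1}h(x/r_l).
$$
The summands have disjoint supports and integrate to zero in each coordinate. Hence $\tilde f$ is a density with the same proper margins as $f$.

Of the $2^n$ cubes supporting $h$, only $[2,2+1/n]^n$ meets $\{\|x\|_1>2n\}$. So the $l$th summand adds $c_0n^{-n}/r_l$ to $\mathbb P(\|X\|_1>2nr_l)$. The earlier summands miss this event. The later ones lie inside it and integrate to zero.

Under $f$ the p-values are MRV, so the expression in (1) converges to one. Under $\tilde f$, therefore, $\bar q(1)\ge1+2c_0n^{-n}$. Transforming back by the $t_\nu$ quantile function gives the required vector. ∎

### S5.3 Proof of Theorem 4.1

For $\gamma\le1$, apply Lemma S4.2 with $\mu=\delta_1$, $W=[1,2^\gamma]$ and $b=m=1$. The vector $\zeta$ has exactly two nonzero coordinates with probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. Thus
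$$
M_{n,k}(\gamma)\ge\frac{1+(2^\gamma-1)/(2e)}{1+2\kappa}\ge\frac{1+\gamma/8}{1+2\kappa}.
$$
Together with Lemma S4.4 and (2), this gives
$$
\gamma^*_{n,k}\le\min(1,16\kappa),\qquad1-\gamma^*_{n,k}\ge\frac c{(1+\kappa)\log(2+\kappa)}.
$$
Dividing proves the upper bound.

For $\kappa\le\kappa_0$, the lower bound follows from Lemma S3.5. For $\kappa\ge\kappa_0$, that lemma gives $\gamma^*_{n,k}\ge c$, and (S6) completes the proof. Corollary 4.2 is an immediate consequence. ∎

### S5.4 Proof of Theorem 4.3

**Upper bound for small $\kappa$.** Fix $0<\varepsilon\le1/\kappa_0$. Split $[n]$ into $m\le1+2/(\varepsilon\kappa)$ blocks of sizes $n_a\le\max(1,\lfloor\varepsilon k^2\rfloor)$. Let $Y_a$ be the sum of the $X_i$ in block $a$. By (S6) if $n_a>k$, and by the result for full MRV otherwise,
$$
\limsup_{r\to\infty}r\,\mathbb P(Y_a>r)\le(1+C\varepsilon)n_a.
$$
We combine the blocks with the dual bound of Embrechts and Puccetti (2006):
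$$
1\Big\{\sum_aY_a>r\Big\}\le\sum_a\min\Big\{1,\ \frac{(Y_a-\varepsilon r/m)^+}{(1-\varepsilon)r}\Big\}.
$$
The expectation of the $a$th term is at most $\{(1-\varepsilon)r\}^{-1}\int_{\varepsilon r/m}^r\mathbb P(Y_a>y)\,dy$. Hence
$$
M_{n,k}(1)\le\frac{1+C\varepsilon}{1-\varepsilon}\,\log\Big(\frac1\varepsilon+\frac2{\varepsilon^2\kappa}\Big). \tag{S7}
$$

**Lower bound for small $\kappa$.** Put $L=(1-\varepsilon)\log(1/\kappa)$ and $h=1/(e^L-1)$. In Lemma S4.2, let $\mu$ have density $h/u^2$ on $[e^{-L},1]$, so that $\bar\mu=hL$. Take
$$
W=[1,1+\varepsilon],\qquad b=\frac1{\varepsilon h},\qquad m=\frac{1+2\varepsilon}{hL}.
$$
For small $\kappa$, we have $m\le1/\kappa\le n$. The measure $[\mu]_W$ is supported in $(0,1]$ and has density at most $\varepsilon h/u^2$, so the lemma applies.

The sum $\|\zeta\|_1$ has mean $1+2\varepsilon$ and variance at most $mh=(1+2\varepsilon)/L$. Thus $\mathbb P(\|\zeta\|_1>1+\varepsilon)\to1$ as $\kappa\to0$. Also $\kappa mb\bar\mu\le(1+2\varepsilon)\kappa^\varepsilon/\varepsilon\to0$. Therefore
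$$
M_{n,k}(1)\ge(1-o(1))\,\frac{1-\varepsilon}{1+2\varepsilon}\,\log(1/\kappa). \tag{S8}
$$

**Conclusion.** Letting $\kappa\to0$ and then $\varepsilon\downarrow0$ in (S7) and (S8) proves $M_{n,k}(1)\sim\log(1/\kappa)$. For general $\kappa$, the upper bound follows from (S6), and from (S7) with $\varepsilon=1/\kappa_0$. The lower bound follows from (S8) and Lemma S4.4.

For the Cauchy test, the upper bounds carry over because $\cot(\pi p)\le1/(\pi p)$. The lower bounds carry over because all of them come from Lemma S4.1. ∎

### S5.5 Proof of Proposition 4.4

Let $V_{il}=\max(P_i,P_l)$. By pairwise MRV, there is $\lambda\ge0$ such that $\sum_{i<l}\mathbb P(V_{il}\le u)=\lambda u+o(u)$ as $u\downarrow0$. Let $J=\#\{i:P_i\le\alpha/n\}$. Define $\varphi=\binom j2^{-1}$ on $(\alpha b_{j-1},\alpha b_j]$ for $j\ge2$, and $\varphi=0$ elsewhere. Then
$$
1\{\text{reject}\}\le J-\frac2n\binom J2+\sum_{i<l}\varphi(V_{il}).
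$$
Indeed, if $J\ge1$, the first two terms sum to $1+(J-1)(1-J/n)\ge1$. If $J=0$ and $P_{(j)}\le\alpha b_j$, each pair among the $j$ smallest p-values contributes at least $\binom j2^{-1}$.

Taking expectations,
$$
\limsup_{\alpha\downarrow0}\frac{\mathbb P(\text{reject})}\alpha\le1-\frac{2\lambda}{n^2}+\lambda\sum_{j=2}^n\frac{b_j-b_{j-1}}{\binom j2}=1 .
$$
The choice $\pi_n=1$ gives $b_1=\dots=b_{n-1}=1/n$ and $b_n=1$, which proves the last assertion. ∎
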